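# Stable Multiple Categorization With Slow Recoding in Adaptive Resonance Theory

Claude

*Autonomous unpublished manuscript*

*Abstract*—With fast learning, the tunable fuzzy ART network of Lavoie, Crespo, and Savaria commits finitely many categories on a finite input set, however the vigilance varies. We ask whether this remains true in the fast-commit slow-recode mode, with a fixed learning rate below one and a positive choice parameter. The answer depends on the category size to which the network is tuned. If this is the largest size that vigilance allows, then a set of vigilance values is safe for all finite input sets and all schedules if and only if it is well ordered. If the desired size is any smaller fixed fraction of that limit, or if the original choice function is used, then there is a fixed list, in sufficiently high dimension, on which learning trials at two vigilance levels commit infinitely many categories. For all these choice functions, proliferation has probability zero when the input and level of each presentation are drawn independently from one distribution on a finite set.

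*Index Terms*—Adaptive resonance theory (ART), category proliferation, choice function, slow learning, stability, variable vigilance, well-quasi-order.

## I. INTRODUCTION

WHETHER a slowly learning network can keep general and specific categories side by side, without committing new ones forever, is the question studied here. Slow recoding is the usual protection of fuzzy ART against noise, and a variable vigilance is what makes multiple categorization possible. We determine when the two can be combined.

The difficulty appears in the flowers example of Lavoie *et al.* [1]. At high vigilance, a network commits a category for tulips. At low vigilance, roses pull this category toward them. When vigilance is raised again, the category is too large, and a new one is committed for tulips. With fast learning the cycle ends, because only finitely many prototypes can be formed. With slow recoding there are infinitely many prototypes between "tulips" and "flowers," and each new category may stop at a different one.

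Moore [2] distinguishes two conditions for stability: prototypes must not return to earlier values, and finitely many must be created. Fuzzy ART, introduced with its fast-commit slow-recode option by Carpenter *et al.* [3], meets the first at any learning rate. Bounds on the number of list presentations, such as those of [4] and [5], hold the vigilance fixed; see [6] for a survey. For variable vigilance, the strongest published result known to us is Theorem 1 of [1]: with fast learning, $K$ inputs give at most $2^K-1$ categories for any choice function whose value is increased by learning. Its proof counts prototypes, and does not apply to slow recoding.

In this paper, it is shown that this stability property survives slow recoding at exactly one setting of the tunable choice function, namely when the desired size equals the size limit. At that setting, the safe sets of vigilance values are exactly those containing no infinite decreasing sequence. At every other setting, and with the original choice function, two levels can suffice for unending proliferation. Independent random presentation from a finite set restores stability in every case. The choice parameter is positive throughout, so the conservative limit is not considered.

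The counting argument of [1] is replaced by Higman's lemma [7]. The idea that finitely many monotone maps generate a well-ordered set of reals is not ours. Friedman pointed it out in connection with Erickson's fusible numbers; see [8, Prop. 2.1].

The model is reviewed in the next section. Section III establishes two order properties of the categories, and Section IV states the stability results. Section V shows by example that no bound depending only on the numbers of inputs and levels exists.

## II. FUZZY ART WITH SLOW RECODING

Let $A\subset[0,1]^M$ be a set of $K$ inputs. With complement coding, a committed category is a hyperrectangle $R$ with corners $\mathbf u\le\mathbf v$ and size $|R|=\sum_i(v_i-u_i)$. Let $R\oplus\mathbf a$ be the smallest hyperrectangle containing $R$ and $\mathbf a$. The distance from $R$ to $\mathbf a$ is

$$d(R,\mathbf a)=|R\oplus\mathbf a|-|R|. \tag{1}$$

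A *schedule* is a sequence of pairs $(\mathbf a,\rho)$, where $\mathbf a\in A$ and $\rho\in[0,1]$ is the vigilance. A *learning trial* presents each input once, at one level. The *size limit* is $\sigma=M(1-\rho)$. The network starts with no committed category and treats each pair in three steps.

*Step 1) Category Choice:* A category of size $r$ at distance $d$ receives a value $T(r,d)$, and uncommitted categories receive a value $T_u$. With $\alpha>0$, the original choice function [3] is

$$T=\frac{M-r-d}{\alpha+M-r},\qquad T_u=\frac{M}{\alpha+2M}. \tag{2}$$

The tunable choice function [1, eq. (17)] is

$$T=(M-d)^2-c\,(r+d-\mathcal S)^2,\qquad c=\frac{\alpha M}{M-\mathcal S+\alpha\mathcal S}, \tag{3}$$

where $\mathcal S=\kappa\sigma$ is the desired size and $0<\kappa\le1$. Here $T_u=-c\mathcal S^2$. (Appendix B of [1] uses $-\mathcal S^2$; our proofs hold for either value.) Note that $c\mathcal S\le M$ and $c\le\max(1,\alpha)$.

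*Step 2) Vigilance Test:* A category is *admissible* if

$$|R\oplus\mathbf a|\le\sigma. \tag{4}$$

The largest value among the admissible categories and an uncommitted one is selected. Ties may be resolved in any way.

*Step 3) Resonance:* If an uncommitted category is selected, it becomes the point $\{\mathbf a\}$. If $R$ is selected, it becomes $f_{\mathbf a}(R)$, with corners

$$\lambda\mathbf u+\beta(\mathbf u\wedge\mathbf a),\qquad\lambda\mathbf v+\beta(\mathbf v\vee\mathbf a). \tag{5}$$

Here $0<\beta<1$ is the learning rate, $\lambda=1-\beta$, and $\wedge,\vee$ are the coordinatewise minimum and maximum. This is the fast-commit slow-recode mode of [3], and it is assumed throughout.

An update changes $(r,d)$ into $(r+\beta d,\lambda d)$, and

$$R\subseteq f_{\mathbf a}(R),\qquad f_{\mathbf a}(R)\oplus\mathbf a=R\oplus\mathbf a. \tag{6}$$

In particular, a category remains admissible for the pair that has just updated it. Moreover, $R\subseteq R'$ implies

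$$f_{\mathbf a}(R)\subseteq f_{\mathbf a}(R'),\qquad 0\le|R'\oplus\mathbf a|-|R\oplus\mathbf a|\le|R'|-|R|. \tag{7}$$

A category never quite reaches an input outside it, so equilibrium in finite time cannot be required. We call learning *stable* if finitely many categories are committed. The total growth is then finite. Hence all weights converge, and the distance from the input to the selected category tends to zero.

## III. ORDER PROPERTIES OF THE CATEGORIES

### A. Order of Search

When $\kappa=1$, the second and third requirements that [1] places on a choice function combine into a preference for generality.

*Lemma 1 (Dominance):* Assume (3) with $\kappa=1$. If one admissible category is strictly larger than another and no farther from the input, then it has a strictly greater value. Every admissible category has a value above $T_u$.

*Proof:* If $\sigma=0$, every admissible category has size zero and value $M^2$. Otherwise, on the triangle $r,d\ge0$, $r+d\le\sigma$,

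$$\frac{\partial T}{\partial r}=2c(\sigma-r-d),\qquad 
\frac{\partial T}{\partial d}\le-2(M-d)+\frac{2M}{\sigma}(\sigma-d)\le0.$$

The first derivative is positive off the edge $r+d=\sigma$. Lowering $d$ and then raising $r$ proves the first claim. For the second, $T(r,d)\ge T(0,d)\ge T(0,\sigma)=(M-\sigma)^2\ge0>T_u$. ■

### B. Order of the Reachable Hyperrectangles

Let $\mathcal R$ be the set of hyperrectangles $f_{\mathbf a_m}\cdots f_{\mathbf a_1}(\{\mathbf a_0\})$, with $m\ge0$ and all $\mathbf a_i\in A$. Every category lies in $\mathcal R$ at all times.

We use Higman's lemma [7] in the following form. Every infinite sequence of words over a finite alphabet has an infinite subsequence in which each word is obtained from the next by deleting zero or more letters.

*Lemma 2 (Nesting):* Every infinite sequence in $\mathcal R$ has an infinite subsequence that is nondecreasing under inclusion.

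*Proof:* Pass to a subsequence with a common $\mathbf a_0$, and apply Higman's lemma to the words $\mathbf a_1\cdots\mathbf a_m$. By (6) and (7), inserting a letter in a word can only enlarge the resulting hyperrectangle. ■

A set $V\subseteq[0,1]$ is *well ordered* if it contains no infinite strictly decreasing sequence. For such a set, a category cannot fail the vigilance test by an arbitrarily small margin.

*Lemma 3 (Vigilance Gap):* If $V$ is well ordered, there is $\eta=\eta(A,V,\beta)>0$ such that, for all $R\in\mathcal R$, $\mathbf a\in A$, and $\rho\in V$,

$$|R\oplus\mathbf a|>\sigma\quad\Longrightarrow\quad|R\oplus\mathbf a|\ge\sigma+\eta. \tag{8}$$

*Proof:* Otherwise, some sequence of positive margins $|R_k\oplus\mathbf a_k|-M(1-\rho_k)$ tends to zero. Pass to a subsequence in which $\mathbf a_k$ is constant, $R_k$ is nondecreasing by Lemma 2, and $\rho_k$ is nondecreasing because $V$ is well ordered. The margins are then nondecreasing, a contradiction. ■

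## IV. STABLE MULTIPLE CATEGORIZATION

### A. Tuning to the Size Limit

With fast learning, the bound $2^K-1$ does not depend on the vigilance levels [1, Appendix F]. With slow recoding, their order type decides stability.

*Theorem 1 (Well-Ordering Criterion):* Assume (3) with $\kappa=1$. Let $M\ge1$, $\alpha>0$, $0<\beta<1$, and $V\subseteq[0,1]$.

1. If $V$ is well ordered, then on any set of $K$ inputs, every schedule with levels in $V$ commits at most
$$KL\left[1+(1+M/\eta)^2\right] \tag{9}$$
categories, where $\eta$ is given by Lemma 3 and $L=\min(|V|,\,1+M/\eta)$.
2. If $V$ is not well ordered, there are three inputs and a sequence of learning trials, with levels in $V$, that commit infinitely many categories.

The two parts are proved in Appendixes A and B. The condition concerns the set $V$, whose levels may be visited in any order and any number of times. Thus every finite set is safe, and so is $\{1-1/k:k\ge1\}$, whereas $\{1/k:k\ge1\}$ is not.

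### B. Tuning Below the Size Limit

If $\kappa<1$, there is a range of admissible sizes in which the smaller of two subset choices is preferred. The original choice function has this preference at all sizes. However weak the preference is, it permits proliferation.

*Theorem 2 (Proliferation With Two Levels):* Let $\alpha>0$ and $0<\beta<1$. Assume (2), or (3) with $\kappa<1$. There exist a dimension $M$, a finite list of distinct inputs, and two levels $\rho^-<\rho^+$ with the following property. Some sequence of learning trials at these two levels, all presenting the list in the same order, commits infinitely many categories.

The proof is in Appendix C. Each new category is drawn toward the hyperrectangle spanned by all the inputs, and overtakes its predecessors. It is then deformed so that it will not compete with its successor. Theorems 1 and 2 together decide when the stability theorem of [1] extends to slow recoding.

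*Corollary 1:* Fix $\alpha>0$ and $0<\beta<1$. The choice function (3) is stable in every dimension, for every finite input set and every sequence of learning trials with finitely many levels, if and only if $\kappa=1$.

### C. Random Presentation

A trial never presents an input twice in succession. Occasional repetitions imitate fast learning well enough to restore stability, for a large class of choice functions. At each level, assume the following on the triangle $r,d\ge0$, $r+d\le\sigma$.

- (C1) $T$ is continuous.
- (C2) $T(0,0)>T_u$.
- (C3) If $T(r,d)\ge T_u$ and $0<s\le d$, then $T(r+s,d-s)>T(r,d)$.

Condition (C3) is the slow-learning form of the fifth requirement of [1]. Both (2) and (3) satisfy all three conditions. For (C3), note that $r+d$ is unchanged, so that the denominator of (2) decreases and the first term of (3) increases. For (C2) with (3), use $c\mathcal S\le M$.

*Theorem 3 (Stability Under Random Presentation):* Assume (C1)–(C3) and $0<\beta<1$. Let the schedule be random, with pairs in a finite set. Suppose that, conditionally on the past, each presentation repeats the preceding pair with probability at least $q>0$. Then finitely many categories are committed with probability one. In particular, this holds for independent, identically distributed pairs from a finite set.

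The proof is in Appendix D.

## V. AN EXAMPLE WITH THREE INPUTS

The bound (9) depends on the positions of the inputs through $\eta$. Some such dependence is unavoidable.

*Lemma 4 (No Counting Bound):* Assume (3) with $\kappa=1$, $M=1$, $\alpha>0$, and $0<\beta<1$. For every $N$, some three inputs and some schedule with levels $1,\frac12,0$ commit $N$ categories.

*Proof:* Take the inputs $\frac12$, $1$, and $\frac12-\epsilon$. In round $k=1,\dots,N$, present $\frac12$ once at $\rho=1$, then $1$ a total of $k$ times at $\rho=\frac12$, then $\frac12-\epsilon$ once at $\rho=0$.

Suppose that the earlier rounds have left the intervals $[\frac12-\beta\epsilon,\,1-\lambda^j/2]$, $1\le j<k$. These are inadmissible in the first two parts of round $k$. A new category is therefore committed, and grows to $[\frac12,\,1-\lambda^k/2]$.

At $\epsilon=0$, Lemma 1 gives this category a strictly greater value for the last input than each older one. By continuity, this holds for all $j<k\le N$ when $\epsilon>0$ is small enough. The new category then takes the last input, which completes the induction. ■

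For instance, let $\alpha=1$ and $\beta=\frac12$. If $\epsilon\le2^{-k-2}$, the advantage of the new category in round $k$ is at least $2^{-k-1}-\epsilon$. With $\epsilon=2^{-10}$, three inputs thus commit eight categories, one more than fast learning can ever produce.

## VI. CONCLUSION

Under fast learning, the tunable and original choice functions are equally safe when vigilance varies. Fast-commit slow-recode learning separates them. Among these functions, only tuning to the size limit guarantees stability for all schedules on finitely many levels, and the guarantee extends exactly to well-ordered sets of levels. The other settings are stable with probability one under independent sampling from a finite set of pairs.

The trials of Theorem 2 stay at low vigilance for longer and longer periods. We have not determined whether a periodic schedule, or a random reshuffling of the list before each trial, can also cause proliferation at those settings.

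## APPENDIX A

We prove the first part of Theorem 1. Call two levels of $V$ equivalent if they give the same outcome of (4) for all $R\in\mathcal R$ and $\mathbf a\in A$. By (8), the size limits of inequivalent levels differ by at least $\eta$, so there are at most $L$ classes. A *context* is an input together with a class. There are at most $KL$ contexts.

Call an update of a category *critical* if it makes that category inadmissible for a context for which it was admissible. Inadmissibility is permanent, so each category has finitely many critical updates. In a critical update, $|R\oplus\mathbf b|$ increases by at least $\eta$ for some input $\mathbf b$, by (8). By (7), the size increases by at least as much. Hence

$$\beta d\ge\eta, \tag{10}$$

where $d$ is the distance to the input being presented.

A category without critical updates remains admissible for the context that committed it. By Lemma 1, that context never commits again. There are therefore at most $KL$ such categories.

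Label every other category with the context of its last critical update, and with its size $r$ and distance $d$ just before that update. By (6), it is admissible for this context just after the update. It remains so forever, since it has no further critical update. By (10), its size is from then on at least $r+\eta$, and its distance to the input of this context is at most $d-\eta$.

Suppose that another category has its last critical update later, in the same context, with a label $(r',d')$ such that $|r'-r|<\eta$ and $|d'-d|<\eta$. At that time the first category is admissible, strictly larger, and closer. Lemma 1 then forbids the selection of the second.

Consequently, for each context, a half-open square of side $\eta$ contains at most one label. At most $(1+M/\eta)^2$ such squares are needed to cover $[0,M]^2$, and (9) follows. ■

## APPENDIX B

We prove the second part of Theorem 1. Take levels $\rho_1>\rho_2>\cdots$ in $V$, with limit $\rho^*$. Put

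$$h=M(1-\rho^*)/2,\qquad s_k=M(\rho_k-\rho^*).$$

The size limit at $\rho_k$ is $2h-s_k$. With $\mathbf 1$ the all-ones vector, use the list

$$\mathbf a_0=\tfrac12\mathbf 1,\qquad\mathbf a_+=\mathbf a_0+(h/M)\mathbf 1,\qquad\mathbf a_-=\mathbf a_0-(h/M)\mathbf 1.$$

Say that a category has *depth* $i$ if it is the cube centered at $\mathbf a_0$ of size $2h(1-\lambda^i)$. If it takes all three inputs of a trial, its depth becomes $i+1$. The three sizes tested in (4) during that trial are

$$2h-2h\lambda^i,\qquad2h-h\lambda^i,\qquad2h-h\lambda^{i+1}.$$

Pass to a subsequence of the levels, and choose integers $0<i_1<i_2<\cdots$, so that

$$2h\lambda^{i_k}<s_k,\qquad s_{k+1}\le h\lambda^{i_k}.$$

At level $\rho_{k+1}$, a category of depth at least $i_{k+1}$ is inadmissible for all inputs. A category of depth less than $i_k$ passes all three tests. If the latter is the deepest category not excluded in this way, it strictly contains its competitors. By Lemma 1, it takes the whole trial.

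Suppose that the network has $N\ge0$ categories, of depths $i_1,\dots,i_N$. For $k=N,N-1,\dots,1$, hold $i_{k+1}-i_k$ trials at $\rho_{k+2}$. These move the category of depth $i_k$ to depth $i_{k+1}$, since the categories already moved have depth at least $i_{k+2}$.

Next hold $i_1$ trials at $\rho_2$. All old categories are inadmissible, so $\mathbf a_0$ commits a new one, which reaches depth $i_1$. The depths are now $i_1,\dots,i_{N+1}$, and the procedure can be repeated indefinitely. ■

## APPENDIX C

We prove Theorem 2. For an integer $n$, put

$$M=n^2+2n,\qquad\gamma=n^{-3/2},\qquad\mu=\lambda^n.$$

*Lemma C.1:* For all large $n$, there is $r^*\in(0,n^2]$ such that the following hold with $\rho^-=1-r^*/M$.

(a) At every level $\rho\ge\rho^-$, an admissible category with $d\le2$ has $T>T_u$.

(b) There are $C>0$ and $0<e_0\le\min(1,r^*)$ such that, at level $\rho^-$, the quantity $\Phi=[T(r^*-e,d)-T(r^*,0)]/C$ satisfies

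$$\tfrac12\gamma e-d\le\Phi\le\tfrac32\gamma e-d\qquad(0\le d\le e\le e_0). \tag{11}$$

*Proof:* For (2), put $D=\alpha/\gamma$ and $r^*=M+\alpha-D$, which lies in $(0,n^2]$ for large $n$. Then

$$T(r^*-e,d)=1-\frac{\alpha+d}{D+e}=T(r^*,0)+\frac{\gamma e-d}{D+e}.$$

This gives (b) with $C=1/D$. It also gives (a), because $1-(\alpha+2)/D>\frac12>T_u$ for large $n$.

For (3), write $r^*=\theta M$ and $\Delta=(1-\kappa)r^*$. At level $\rho^-$,

$$T(r^*-e,d)-T(r^*,0)=2(M+c\Delta)(\gamma'e-d)+d^2-c(e-d)^2,$$

where $\gamma'=c\Delta/(M+c\Delta)$. For fixed $\alpha$ and $\kappa<1$, this is a continuous function of $\theta$ alone, zero at $\theta=0$ and positive for $\theta>0$. For large $n$ we can therefore choose $\theta$ with $\gamma'=\gamma$, in such a way that $\theta\to0$ as $n\to\infty$. Then $r^*\le n^2$ for large $n$, and (b) holds with $C=2(M+c\Delta)$. Under the hypotheses of (a),

$$T\ge(M-2)^2-\max(1,\alpha)\,\theta^2M^2>0\ge T_u$$

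for large $n$. ■

Fix $n\ge144$ so large that Lemma C.1 applies and

$$8n\mu^{1/2}<1,\qquad\frac1{\lambda n^2}+\mu^{1/2}<\frac\gamma2. \tag{12}$$

Choose an integer $t\ge1$ with $2r^*\mu^{2nt}\le e_0$, and put

$$j_0=(n-1)t+\tfrac52,\qquad b=\frac{r^*}{1+\mu^{j_0}}.$$

*The list.* Split the coordinates into a set $G$ of $2n$ coordinates and a set $H$ of $n^2$ coordinates. Split $H$ into $n$ equal parts $H_1,\dots,H_n$.

Let $P$ be the hyperrectangle with lower corner at the origin, side $b/n^2$ along each coordinate of $H$, and side $b\mu^{j_0}/(2n)$ along each coordinate of $G$. It lies in $[0,1]^M$ and has size $r^*$. Let $\mathbf a(F)$ be the vertex of $P$ that is nonzero exactly on the coordinates in $F$. The list consists of the origin, followed by two blocks.

- *Block I:* for each $l\in G$ in turn, the inputs $\mathbf a(\{k,l\})$ for all $k\in H$.
- *Block II:* the inputs $\mathbf a((H\setminus H_m)\cup\{l\})$ for $1\le m\le n$ and $l\in G$.

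Every category will be committed by the origin. Such a category is described by its *deficits* $e_k$, the amounts by which its sides fall short of those of $P$. Put $e=\sum_ke_k$. Its size is $r^*-e$, and its distance to $\mathbf a(F)$ is $d=\sum_{k\in F}e_k$. Learning $\mathbf a(F)$ multiplies by $\lambda$ the deficits indexed by $F$.

All categories are admissible at $\rho^-$. By Lemma C.1(a), the origin changes nothing whenever some category is admissible for it.

A category is in *state* $(i,j)$ if its $H$-deficits are equal and sum to $b\mu^i$, and its $G$-deficits are equal and sum to $b\mu^j$. A new category is in state $(0,j_0)$. Counting occurrences of each coordinate shows that

$$\text{block I adds }(2,\,n),\qquad\text{block II adds }(2n-2,\,1) \tag{13}$$

to the state of a category that takes the whole block. Thus $i$ is an integer and $j$ is an integer plus $\frac12$.

Define the *depth* as $\delta=\min(i,j)$, so that $b\mu^\delta\le e\le2b\mu^\delta$. Call the category *parked* if $j<i$.

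*Lemma C.2:* Suppose that a block begins at level $\rho^-$, with every category in some state $(i,j)$ and having $e\le e_0$.

1. A category that is strictly deeper than all the others takes all of block II. If all the others are parked, the same holds for block I.
2. If all categories but one are parked, and that one has $j-i\ge\frac52$, then it takes all of block I.

*Proof:* Since $d\le e\le1$, Lemma C.1(a) excludes any commitment.

A parked category has $d\ge b\mu^\delta/(2n)$ for every input of either block, because each such input involves a coordinate of $G$. An unparked category has $d\ge(1-1/n)b\mu^\delta$ for every input of block II. In both cases, (11) and $n\ge144$ give

$$\Phi\le3\gamma b\mu^\delta-\frac{b\mu^\delta}{2n}\le-\frac{b\mu^\delta}{4n}. \tag{14}$$

This bound applies to all the competitors in both parts of the lemma, as long as they have not been updated.

In part 1, let $\delta$ be the initial depth of the deepest category. Throughout the block, it has $\Phi\ge-e\ge-2b\mu^\delta$. Its competitors have depth at most $\delta-\frac12$. By (12) and (14), it wins each input in turn.

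In part 2, suppose that the unparked category has taken all inputs of the block so far. Its $H$-deficits are within a factor $\lambda$ of each other, so each is at most $e/(\lambda n^2)$. Their sum is at least $b\mu^{i+2}$. Its $G$-deficits therefore sum to at most $b\mu^j\le\mu^{1/2}e$. By (12), the next input is at distance $d<\gamma e/2$. Hence $\Phi>0$ by (11), and the category wins again. ■

*The trials.* Put

$$s=\frac{b\mu^{2nt+5/2}}{2n},\qquad\rho^+=\rho^-+\frac sM.$$

Then $s\le e_0\le r^*$, and the size limit at $\rho^+$ is $r^*-s$. Assume that

> (∗) all committed categories are parked, have distinct depths, and have $e<s$.

This holds for the empty network. We show how to add one category and restore (∗).

Hold $t$ trials at $\rho^+$. Every old category is too large, so the origin commits a new one. We claim that it takes every input of these trials.

As long as it does so, (13) keeps each of its $G$-deficits at least $s$, because $j_0+(n+1)t=2nt+\frac52$. Every input omits a coordinate of $G$. Hence $|R\oplus\mathbf a|\le r^*-s$, and the category is admissible. In block I, $d\le2$ because only two sides are involved. In block II, $d\le r^*\mu^2\le1$ because block I has already been learned. Lemma C.1(a) proves the claim. The final state is $(2nt,\,2nt+\frac52)$, and thus $e\le e_0$.

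Now hold trials at $\rho^-$. Until it has taken a block II, the new category has $j-i\ge\frac52$. By Lemma C.2, it takes block I and gains 2 in depth in each trial.

Block II goes to the deepest category. This category is unique, since the new depth is an integer and the old depths are distinct nonintegers. If an old category takes block II, it gains 1 in depth, remains parked, and remains the deepest old category. After finitely many trials, the new category is therefore the deepest at the start of block II.

From then on, it takes every block by part 1 of Lemma C.2, and each trial adds $(2n,\,n+1)$ to its state. Since $2n>n+1$, it eventually becomes parked with $e<s$, and it is deeper than all the others. Thus (∗) holds with one more category. Repeating the procedure proves Theorem 2. ■

## APPENDIX D

We prove Theorem 3. Let $\mathcal P$ be the finite set of hyperrectangles spanned by nonempty subsets of $A$. For $P\in\mathcal P$, let $U_\epsilon(P)$ be the set of hyperrectangles $R\subseteq P$ with $|P|-|R|<\epsilon$. We restrict $\epsilon$ to the values $1/k$, for positive integers $k$.

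For a pair $x=(\mathbf a,\rho)$ with $\mathbf a\notin P$, call $(P,x)$ *recurrent* if, for every $\epsilon$, the pair $x$ infinitely often selects a category in $U_\epsilon(P)$.

We use Lévy's conditional Borel–Cantelli lemma [9, Sec. 12.15]: if the conditional probabilities of an adapted sequence of events have an infinite sum, then almost surely infinitely many of the events occur.

*Lemma D.1:* With probability one, the following holds for all $P$, $x$, $\epsilon$, and $m$. If $x$ infinitely often selects a category in $U_\epsilon(P)$, then infinitely many of these selections are immediately followed by $m$ more presentations of $x$.

*Proof:* Thin the selection times so that they are more than $m$ apart. At each remaining time, the required repetitions have conditional probability at least $q^m$. Apply Lévy's lemma, and note that there are countably many quadruples $(P,x,\epsilon,m)$. ■

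*Lemma D.2:* On the event of Lemma D.1, if $(P,x)$ is recurrent and $x=(\mathbf a,\rho)$, then $(P\oplus\mathbf a,\,y)$ is recurrent for some pair $y$.

*Proof:* Put $Q=P\oplus\mathbf a$. Letting $\epsilon\to0$ in the definition of recurrence gives $|Q|\le\sigma$ and, by (C1), $T(|P|,d(P,\mathbf a))\ge T_u$. Every hyperrectangle inside $Q$ is thus admissible for $x$. By (C3),

$$T(|Q|,0)>T(|P|,d(P,\mathbf a)).$$

By (C1), for every small enough $\epsilon$, the pair $x$ strictly prefers each member of $U_\epsilon(Q)$ to each member of $U_\epsilon(P)$. Whenever $x$ selects a category in $U_\epsilon(P)$, no category lies in $U_\epsilon(Q)$. This happens infinitely often.

Choose $m$ with $M\lambda^m<\epsilon/2$. Infinitely often, $x$ selects some $R\in U_{\epsilon/2}(P)$ and is then presented $m$ more times. The same category is selected each time: it remains admissible by (6), its value increases strictly by (C3), and no other category changes. By (7), its final hyperrectangle $R'\subseteq Q$ satisfies

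$$|Q|-|R'|\le(|P|-|R|)+M\lambda^m<\epsilon.$$

Thus $U_\epsilon(Q)$ is infinitely often occupied and infinitely often empty, so categories leave it infinitely often. An update by an input inside $Q$ keeps a category in $U_\epsilon(Q)$. Each departure is therefore caused by a pair whose input is outside $Q$. There are finitely many pairs, and the sets $U_\epsilon(Q)$ are nested, so one such pair $y$ serves for all $\epsilon$. ■

Since $P\oplus\mathbf a$ strictly contains $P$ and $\mathcal P$ is finite, Lemma D.2 shows that, almost surely, no $(P,x)$ is recurrent.

Finally, suppose that infinitely many categories are committed. Some pair $(\mathbf a,\rho)$ then commits infinitely often. By (C2), no category equals $\{\mathbf a\}$ just before such a commitment, and one does just after. Categories equal to $\{\mathbf a\}$ are therefore enlarged infinitely often, and hence infinitely often by one pair $y$ whose input differs from $\mathbf a$. This makes $(\{\mathbf a\},y)$ recurrent, which has probability zero. ■
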